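# Shelflisting with Successive Choice Is NP-Hard for Two Buyers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Dimitrov showed that arranging products on a shelf for maximum profit is NP-hard when many buyers choose in an order-dependent way. We prove that two buyers suffice under successive choice, provided that top cycles may be large. This holds even if both enter from the same side and each compares products by a majority of three criteria. For every fixed number $m\ge 2$ of such buyers, with profits differing by a factor of at most $r>1$, the best polynomial-time approximation ratio is exactly $(r+m-1)/(rm)$ unless P = NP. We also consider $n$ products and arbitrarily many buyers with arbitrary tournament preferences. If satisfiability with clauses of unbounded width has no exponentially faster algorithm than exhaustive search, then the exponent cannot be improved in the running time $n!$ for successive choice, or in the running time $2^n$ for satisficing choice with two entrances.

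*JEL* Classification Number: C61; D01; D11; D71

## 1. Introduction

Two strands of literature ask what can be achieved by controlling the order in which alternatives are presented. In voting theory, the chair of a committee that decides by consecutive pairwise votes can make any member of the top cycle win, and can find the required agenda efficiently (cf. Miller, 1977; Bredereck et al., 2017). In the theory of choice from lists, the same procedure describes an individual consumer and is called successive choice (cf. Rubinstein and Salant, 2006). A seller differs from a chair in one respect: he must show the same list to several decision makers.

Yang and Dimitrov (2016) formalized the seller's task as the product arrangement problem PA, and wrote SE-PA for the version in which all buyers enter from the left. They proved that PA is NP-hard for satisficing choice and for successive choice with top cycles of size three. They also proved that SE-PA is NP-hard for top cycles of size four. Their reductions create new buyers for every constraint of a betweenness instance. This leaves open whether a few buyers are easy to handle, how much profit an efficient algorithm can guarantee for a given number of buyers, and whether the search through all lists can be avoided.

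Our main result is that the chair's ability does not extend even to two decision makers. For every $m\ge2$, it is NP-hard to tell whether *all* $m$ successive choosers can be led to a given product or *no two* of them can (Theorem 4). Hence, unless P = NP, arranging the shelf for one buyer and ignoring the others has the best guarantee available in polynomial time (Theorems 1 and 5). This remains true for any prescribed entrances (Theorem 6).

The hard instances need only two buyers, two profit levels, and three criteria per buyer, and lowering any of these numbers makes the problem easy. They do need large top cycles, which is unavoidable for a fixed number of buyers unless P = NP (Theorem 2). In voting terms, it is NP-hard to find a common agenda that makes a given alternative win in two committees of three members each.

When the number of buyers is unrestricted, the two order-dependent rules differ in their exact complexity. Under the hypothesis CNF-SETH stated in Section 2, satisficing choice with two entrances requires essentially $2^n$ steps (Theorem 3), whereas successive choice with unrestricted preferences requires essentially $n!$ steps (Theorem 7). Table 1 collects these results.

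| | Satisficing choice | Successive choice, $t\le4$ | Successive choice, $t$ unbounded |
|---|---|---|---|
| Fixed $m\ge2$ | polynomial | polynomial | NP-hard; best ratio $\frac{r+m-1}{rm}$ unless P = NP |
| Any $m$: time achieved | $O^*(2^n)$ | $O^*(2^n)$ | $O^*(n!)$ |
| Any $m$: time excluded by CNF-SETH | $O^*(2^{(1-\varepsilon)n})$ | no bound claimed | $O^*((n!)^{1-\varepsilon})$ |

*Table 1. Results for PA with $n$ products, $m$ buyers, top cycles of size at most $t$, and profits within a factor $r$ of each other. The last column also holds for SE-PA.*

The earlier work closest to Theorem 7 is that of Kim and Gonçalves (2013). Building on Lokshtanov et al. (2018), they excluded time $2^{o(n\log n)}$ for ordering constraints of arity four under the Exponential Time Hypothesis. That hypothesis is now reported to be false (cf. MIT Hardness Group et al., 2026; Kundu et al., 2026), and we do not use it. Molter (2026) treats other permutation problems under FPT ≠ W[1]. We know of no earlier hardness result for shelflisting with a bounded number of buyers.

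Section 2 fixes the model, and Section 3 gives the algorithms that our lower bounds match. Section 4 treats satisficing choice, and Section 5 treats successive choice.

## 2. Preferences, choices, and hypotheses

**Products and preferences**

A *list* is an ordering of a set $P$ of $n$ products. Each of $m$ buyers has a *tournament preference* $\succ$, that is, a complete and asymmetric relation on $P$. Her *top cycle* is the smallest nonempty set whose members are all preferred to all other products. She is *left-biased* if she reads lists from left to right, and *right-biased* otherwise.

We call $\succ$ a *three-criteria preference* if there are three linear orders such that $p\succ q$ exactly when at least two of them rank $p$ above $q$. This is a classical source of individual intransitivity (cf. May, 1954). A majority relation without ties that comes from fewer than three orders is linear.

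**Choice functions**

Under *satisficing choice* ($f^{SAT}$), a buyer has a threshold product. A product is *acceptable* if it equals or is preferred to the threshold, and she buys the first acceptable product that she meets. Every nonempty set is the acceptable set for some linear preference and threshold.

Under *successive choice* ($f^{SC}$), a buyer puts the first product she meets in a register. Each later product displaces the one in the register if she prefers it, and she buys the final content. The first top-cycle product that she meets enters the register, and afterwards only top-cycle products can enter. Her purchase therefore lies in her top cycle and depends only on the order of its members.

A *holder* is a product that occupies the register at some time. No product enters the register twice, and deleting non-holders from a list leaves the sequence of holders unchanged.

**Hypotheses**

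The notation $O^*$ hides factors polynomial in the input length, and logarithms are binary. Apart from P ≠ NP and FPT ≠ W[1], we use two assumptions on the satisfiability of CNF formulas with clauses of arbitrary width.

- *CNF-SETH.* For no $\varepsilon>0$ can formulas with $N$ variables be decided in time $O^*(2^{(1-\varepsilon)N})$. Kundu et al. (2026) call this Weak SETH for unrestricted CNF-SAT and list it among the hypotheses not known to be ruled out.
- *The Satisfiability Hypothesis* (Stearns and Hunt, 1990; cf. MIT Hardness Group et al., 2026). For no $\varepsilon>0$ can formulas of length $\lambda$ be decided in time $O(2^{\lambda^{1-\varepsilon}})$.

## 3. The arrangement problem and simple shelflistings

For $f\in\{f^{SAT},f^{SC}\}$, the problem of Yang and Dimitrov (2016) reads as follows.

**Product Arrangement** (PA-$f$)

*Input.* Products in unlimited supply with positive rational profits $\mu(p)$, buyers who use the rule $f$, and a number $R$.

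*Question.* Does some list make the total profit of the buyers' purchases at least $R$?

In SE-PA-$f$, all buyers are left-biased. An algorithm has *ratio* $\rho$ if it always returns a list that earns at least $\rho$ times the maximum. An instance has *spread at most $r$* if $\mu(p)\le r\mu(q)$ for all products $p,q$. Put
$$\rho(m,r)=\frac{r+m-1}{rm}.$$

The two theorems of this section use standard methods and serve as benchmarks. The first rests on the observation of Miller (1977) mentioned above.

**Theorem 1** *On instances with spread at most $r$, PA-$f^{SC}$ has a polynomial-time algorithm with ratio $\rho(m,r)$. In particular, it is solvable in polynomial time for $m=1$.*

**Proof.** Let $p$ be a most profitable product in the union of the top cycles, and choose a buyer whose top cycle contains $p$. No list earns more than $m\mu(p)$.

A top cycle is strongly connected. Unless it is a singleton, it has a Hamiltonian cycle, which can be found in polynomial time (cf. Camion, 1959). Its members can thus be written as $q_1,\dots,q_k=p$ with $q_{i+1}\succ q_i$. Let the chosen buyer meet them in this order. She buys $p$, and every other buyer contributes at least $\mu(p)/r$. ∎

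**Theorem 2**

*(a) For fixed $m$, PA-$f^{SAT}$ is solvable in polynomial time, and so is PA-$f^{SC}$ with top cycles of bounded size.*

*(b) PA-$f^{SAT}$ is solvable in time $O^*(2^n)$, and so is PA-$f^{SC}$ with top cycles of size at most four.*

*(c) PA-$f^{SC}$ is solvable in time $O^*(\min\{n!,\,2^nn^m\})$.*

**Proof.** (a) For satisficers, try the at most $n^m$ combinations of acceptable purchases. Each combination requires every buyer to meet her purchase before her other acceptable products. It is feasible exactly when these precedence requirements are acyclic. For successive choosers, try all orders of the union of the top cycles.

(b) Build the list from left to right. Suppose that its profit is a sum of efficiently computable terms $\gamma(S,p)$, one for each step that appends a product $p$ to the set $S$ already placed. Then the recursion
$$V(\emptyset)=0,\qquad V(S)=\max_{p\in S}\,\bigl[V(S\setminus\{p\})+\gamma(S\setminus\{p\},p)\bigr]$$
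finds the optimum (cf. Held and Karp, 1962; Bodlaender et al., 2012).

To obtain such terms, note that $(S,p)$ determines which products a buyer meets before $p$, whatever her direction. Charge a satisficer at the step that places her first acceptable product. Charge a successive chooser with three or four top-cycle products at the step that places the third one she meets. At that step we know her first two as a set, her third, and her fourth if there is one. This determines her purchase, because the order of the first two is immaterial. A top cycle of size one gives a constant, and size two is impossible.

(c) The bound $n!$ is enumeration. For the other bound, cut a list into a prefix and a suffix. The *state* at the cut consists of the set of products in the prefix, each left-biased buyer's choice from the prefix, and each right-biased buyer's choice from the suffix. A choice from an empty part is blank.

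There are at most $2^nn^m$ states. A transition that moves the cut past $p$ is determined by $p$, the prefix set, the left-biased choices before the move, and the right-biased choices after it. So there are at most $n2^nn^m$ transitions. Paths from an empty prefix to a full one correspond to lists, and the profit is a term given by the first state plus a term given by the last. A longest-path computation in this acyclic graph finds the optimum. ∎

## 4. Two entrances and satisficing choice

With one entrance, sorting by profit is optimal for satisficers (Yang and Dimitrov, 2016, Theorem 2). With two entrances, we show that the base in Theorem 2(b) is conditionally optimal. The proof combines the width reduction of Schuler (2005) with a fixed-weight encoding of the kind used by Cygan et al. (2016).

**Theorem 3** *Under CNF-SETH, PA-$f^{SAT}$ cannot be solved in time $O^*(2^{(1-\varepsilon)n})$ for any $\varepsilon>0$, even with linear preferences and profits in $\{1,2\}$.*

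**Proof.** Suppose that time $O(2^{(1-\varepsilon)n}(nm)^c)$ suffices, where $0<\varepsilon<1$ and $c\ge1$. Let $F$ have $N$ variables and $M$ clauses, and assume without loss of generality that no clause contains a variable twice. Fix an integer $\beta$ with $\log(\beta+1)\le\varepsilon\beta/4$, and put $k=\lceil\varepsilon N/(4\beta c)\rceil$.

We first shorten the clauses. While some clause has more than $k$ literals, select $k$ of them and branch. Either replace the clause by the disjunction of the selected literals, or set all of them to false and simplify. A path of this search has at most $M$ steps of the first kind and at most $N/k\le4\beta c/\varepsilon$ steps of the second. We obtain polynomially many formulas of width at most $k$, and $F$ is satisfiable exactly when one of them is. Regard each as a formula on all $N$ variables.

Next we make every clause purely positive or purely negative. Split the variables into $\lceil N/\beta\rceil$ groups of size at most $\beta$, and guess the number $w_G$ of true variables in each group $G$. There are $O(2^{\varepsilon N/4})$ guesses. Enforce a guess by a negative clause on every $(w_G+1)$-subset of $G$ and a positive clause on every $(|G|-w_G+1)$-subset.

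For a clause $C$ of the shortened formula, consider all assignments $\alpha$ to the groups met by $C$ that respect the guess and falsify $C$. Replace $C$ by one negative clause for each such $\alpha$, on the variables that $\alpha$ makes true. An assignment respecting the guess violates this clause exactly when it extends $\alpha$. The new formula thus has precisely those solutions of the shortened one that respect the guess. It has $O((N+M)2^{\varepsilon N/(4c)})$ clauses. Discard it if one of them is empty.

Finally, create a product of profit 2 for each variable and one product $p_0$ of profit 1. Each clause gives a buyer who accepts exactly $p_0$ and the variables of the clause. She is left-biased if the clause is positive and right-biased if it is negative. Read the variables to the left of $p_0$ as true and the others as false. A buyer yields profit 2 exactly when her clause is satisfied, so $R=2m$ tests satisfiability.

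Since $n=N+1$, the total time is
$$O^*\bigl(2^{\varepsilon N/4}\cdot2^{(1-\varepsilon)N}\cdot2^{\varepsilon N/4}\bigr)=O^*\bigl(2^{(1-\varepsilon/2)N}\bigr),$$
contrary to CNF-SETH. ∎

## 5. Large top cycles and successive choice

A single successive chooser is easy to steer, so any hardness has to come from the interaction of buyers. We give them two roles. A *guard* forces most products into a prescribed order. Given this order, a *tester* runs a program on the positions of the remaining products. Later, each buyer plays different roles on different parts of the shelf, so that any two buyers have opposite roles somewhere.

The first lemma will certify that three criteria suffice. It is an instance of the cancellation argument of McGarvey (1953); see Bachmeier et al. (2019) for related constructions. A *star* is a set of pairs that join one product, its center, to some others, its leaves.

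**Lemma 1** *Let $\succ$ arise from a linear order $\rhd$ by reversing the pairs of some vertex-disjoint stars. Suppose that in $\rhd$ each center lies either above all its leaves or below all of them. Then $\succ$ is a three-criteria preference.*

**Proof.** Let $C_1,\dots,C_k$ be the vertex sets of the stars together with the remaining singletons. The relation $\succ$ is linear on each $C_i$, since the reversals only move the center from one end to the other. Take $\rhd$ and the two orders $C_1,\dots,C_k$ and $C_k,\dots,C_1$, where each $C_i$ is ordered internally by $\succ$. The last two orders form a majority within each $C_i$. On all other pairs they cancel, and $\rhd$ decides. ∎

**Programs, guards, and testers**

A *program* has a finite set $X$ of *tokens* and *slots* $1,\dots,K$. Slot $j$ has a *test set* $A_j\subseteq X$ and two successors
$$\sigma_j^0,\ \sigma_j^1\in\{j+1,\dots,K\}\cup\{\text{accept},\text{reject}\}.$$
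A *placement* puts each token in at most one slot, and a slot may receive several tokens. The *outcome* of slot $j$ is 1 if it contains a token of $A_j$, and 0 otherwise. The program starts at slot 1 and moves from a slot $j$ with outcome $v$ to $\sigma_j^v$.

We represent a program by a set $Q$ of products, consisting of the tokens and a *frame*. The frame has an entry $s$, an exit $e$, and six products
$$a_j,\ y_j,\ c_j^0,\ c_j^1,\ \ell_j^0,\ \ell_j^1$$
for each slot $j$. The product $c_j^v$ will record the outcome $v$, and $\ell_j^v$ will pass control to the corresponding successor.

Let $\Lambda_1=\{s\}$, and let $\Lambda_j=\{\ell_i^v:\sigma_i^v=j\}$ for $2\le j\le K$. Let $\Lambda_{K+1}$ contain those $\ell_i^v$ for which $\sigma_i^v$ is accept or reject. Fix any order within each of these sets and within $X$. The *frame order* is
$$\Lambda_1,a_1,y_1,c_1^0,c_1^1,\quad\dots,\quad\Lambda_K,a_K,y_K,c_K^0,c_K^1,\quad\Lambda_{K+1},e.$$
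It does not depend on the test sets. Write it as $u_1=s,\dots,u_k=e$, where $k=6K+2$ is even.

The *guard's* preference on $Q$ arises from the ranking
$$u_2\rhd u_1\rhd u_4\rhd u_3\rhd\dots\rhd u_k\rhd u_{k-1}\rhd X$$
by reversing the pairs $\{u_{2i},u_{2i+1}\}$ for $1\le i<k/2$. Thus $u_{i+1}\succ u_i$, while $u_i\succ u_j$ for $j\ge i+2$, and all frame products are preferred to all tokens. On the frame, this is the familiar intransitive pattern of Tversky (1969).

The *tester's* preference on $Q$ arises from the ranking
$$c_1^0\rhd a_1\rhd c_1^1\rhd y_1\rhd\Lambda_1\rhd\ \dots\ \rhd c_K^0\rhd a_K\rhd c_K^1\rhd y_K\rhd\Lambda_K\rhd e\rhd\Lambda_{K+1}\rhd X$$
by the following reversals for each slot $j$:

- (R1) $x\succ a_j$ for every $x\in A_j$;
- (R2) $y_j\succ c_j^0$;
- (R3) $\ell_j^v\succ c_j^v$ for each $v\in\{0,1\}$ with $\sigma_j^v\ne\text{reject}$.

Call a list *orderly* if it begins with $s$ and consists of the whole frame, in frame order, with any subset of the tokens inserted. Its placement puts into slot $j$ the tokens between $a_j$ and $y_j$. Every placement comes from an orderly list of all of $Q$ that ends with $e$, since unplaced tokens can be put directly after $s$.

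Buyers are left-biased unless stated otherwise.

**Lemma 2** *From an orderly list, the guard chooses $e$. The tester chooses $e$ if and only if the program accepts the placement of the list.*

**Proof.** For the guard, each frame product displaces its predecessor, and no token enters the register.

For the tester, note that the only frame products to which a token can be preferred are the $a_j$. Suppose that a member of $\Lambda_j$, with $j\le K$, has just entered her register. This is so for $j=1$ at the start. Until $a_j$ arrives, she meets only tokens and other members of $\Lambda_j$. Hence $a_j$ is compared with a member of $\Lambda_j$ and enters.

*Case A (slot $j$ has outcome 1).* By (R1), the first token of $A_j$ in the slot displaces $a_j$. So $y_j$ is compared with a token and enters. It survives $c_j^0$ by (R2) and is displaced by $c_j^1$.

*Case B (slot $j$ has outcome 0).* Now $a_j$ survives the tokens in the slot, and it survives $y_j$. So $c_j^0$ is compared with $a_j$ or with a token, and enters. It then survives $c_j^1$.

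Thus, once $c_j^1$ has been read, the register contains $c_j^v$, where $v$ is the outcome. Among the tokens and the later frame products, only $\ell_j^v$ can be preferred to $c_j^v$. There are three possibilities.

- If $\sigma_j^v$ is a slot $j'$, then $\ell_j^v\in\Lambda_{j'}$ enters by (R3), and the argument repeats at $j'$.
- If $\sigma_j^v$ is accept, then $\ell_j^v\in\Lambda_{K+1}$ enters. The exit $e$ is then compared with a member of $\Lambda_{K+1}$, enters, and is chosen.
- If $\sigma_j^v$ is reject, then $c_j^v$ is never displaced. ∎

**Chaining the roles**

Take disjoint copies $Q_1,\dots,Q_h$ of $Q$, with entries $s_g$ and exits $e_g$, and two more products $d$ and $z$. Put $Q_0=\{d\}$, $e_0=d$, $Q_{h+1}=\{z\}$, and $s_{h+1}=z$.

A *chained buyer* is a guard or a tester on each of $Q_1,\dots,Q_h$. For $g<g'$, she prefers every product in $Q_g$ to every product in $Q_{g'}$, with the exceptions
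$$s_{g+1}\succ e_g\qquad(0\le g\le h).\tag{1}$$

Let $L_g$ be an orderly list of all of $Q_g$ that ends with $e_g$, and consider
$$d,\ L_1,\ \dots,\ L_h,\ z.\tag{2}$$
By Lemma 2 and (1), a chained buyer chooses $z$ from (2) whenever the placement is accepted in every copy where she is a tester. The next lemma deals with arbitrary lists.

**Lemma 3** *Suppose that a chained buyer chooses $z$ from a list $L$ of all products, and let $1\le g\le h$.*

*(a) If she is a guard on $Q_g$, then the frame of $Q_g$ appears in $L$ in frame order.*

*(b) Suppose that she is a tester on $Q_g$ and that the frame of $Q_g$ appears in $L$ in frame order. Then her program accepts the placement whose slot $j$ contains the tokens of $Q_g$ lying between that copy's $a_j$ and $y_j$.*

**Proof.** We first locate her holders.

**Claim** For $1\le g\le h$, both $s_g$ and $e_g$ are holders, in this order, and all holders between them belong to $Q_g$.

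**Proof of the Claim.** For $0\le g\le h$, let $W_g=Q_0\cup\dots\cup Q_g$. The content of the register can leave $W_g$ only when $s_{g+1}$ displaces $e_g$. Moreover, once $s_{g+1}$ has been a holder, no later holder lies in $W_g$. Otherwise $s_{g+1}$ would have to enter a second time, because the last holder $z$ is outside $W_g$.

The product $d$ is not chosen, and only $s_1$ is preferred to it. So $s_1$ either displaces $d$ or is in the register when $d$ arrives. In both cases $s_1$ is a holder.

Now suppose that $s_g$ is a holder, where $1\le g\le h$. The content of the register must later leave $W_g$, and it does so when $s_{g+1}$ displaces $e_g$. The holders from $s_g$ to $e_g$ lie in $W_g$. By the first paragraph, none of them lies in $W_{g-1}$, so they lie in $Q_g$. Since $s_{g+1}$ is a holder, induction proves the claim.

For (a), the only products of $Q_g$ that a guard prefers to $u_i$ are $u_{i+1}$ and $u_1,\dots,u_{i-2}$. Holders do not repeat. By the claim and induction on $i$, the holders from $s_g$ to $e_g$ are exactly $u_1,\dots,u_k$. They therefore appear in $L$ in this order.

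For (b), take the segment of $L$ from $s_g$ to $e_g$ and delete all products outside $Q_g$. By the claim, only non-holders are deleted. Since $s_g$ and $e_g$ are holders, the tester chooses $e_g$ from the remaining list. This list is orderly and has the stated placement, so Lemma 2 applies. ∎

**Few buyers**

**Theorem 4** *Fix $m\ge2$. Given $m$ left-biased successive choosers with three-criteria preferences and a product $z$, it is NP-hard to distinguish the following cases:*

*(i) some list makes all $m$ buyers choose $z$;*

*(ii) no list makes more than one buyer choose $z$.*

**Proof.** We reduce from satisfiability. Let $F$ be a CNF formula with $\lambda$ occurrences of literals. By adding clauses $x\vee\neg x$, we may assume that every variable occurs with both signs.

The program is as follows. Its tokens are the occurrences. Each occurrence $o$ has a *discard slot* and a *witness slot*, both with test set $\{o\}$. The program handles the variables one by one and then the clauses one by one.

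- For a variable, it visits the discard slots of the negative occurrences. If all have outcome 1, it proceeds. At the first outcome 0, it turns to the discard slots of the positive occurrences. It then proceeds if all these have outcome 1, and rejects otherwise.
- For a clause, it visits the witness slots of the occurrences in that clause. It proceeds at the first outcome 1, and rejects if there is none.

After the last clause it accepts. Number the slots in the order just described, so that every move goes forward.

If $F$ has a satisfying assignment, put the false occurrences in their discard slots and the true ones in their witness slots. This placement is accepted. Conversely, take an accepted placement. Make a variable true if all its negative occurrences are in their discard slots, and false otherwise. Then every false occurrence is in its discard slot. Every clause has an occurrence in its witness slot, and that occurrence must be true. Thus some placement is accepted exactly when $F$ is satisfiable.

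The products are $d$, $z$, and $h=\lceil\log m\rceil$ copies of the set $Q$ for this program. Since $K=2\lambda$,
$$n=(13\lambda+2)\lceil\log m\rceil+2.\tag{3}$$
The buyers are chained. Give them distinct words in $\{0,1\}^h$. A buyer is a tester on $Q_g$ if her $g$th bit is 1, and a guard otherwise. The construction takes time polynomial in $\lambda$ and $m$.

We check that three criteria suffice. A guard's reversed pairs are disjoint. Since all test sets are singletons, a tester's reversed pairs form disjoint stars. Their centers are the tokens, which lie below their leaves, and the products $c_j^v$, which lie above theirs. Neither role reverses a pair containing $s$ or $e$, so the pairs in (1) are further disjoint stars. Lemma 1 now applies to the concatenation of the buyer's rankings of $Q_0,\dots,Q_{h+1}$.

($\Rightarrow$) If $F$ is satisfiable, use an accepted placement in every copy. All buyers choose $z$ from the list (2).

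($\Leftarrow$) Suppose that two buyers choose $z$ from some list. Their words differ, so on some $Q_g$ one is a guard and the other a tester. By Lemma 3(a), the frame of $Q_g$ is in frame order. By Lemma 3(b), some placement is accepted. Hence $F$ is satisfiable. ∎

This gap matches Theorem 1 exactly.

**Theorem 5** *Consider SE-PA-$f^{SC}$ with three-criteria preferences and two profit levels.*

*(a) Fix $m\ge2$ and a rational $r>1$. The problem with $m$ buyers and spread at most $r$ is NP-hard, and no polynomial-time algorithm has ratio greater than $\rho(m,r)$ unless P = NP.*

*(b) Under the Satisfiability Hypothesis, a ratio greater than $\rho(m,r)$ in the setting of (a) cannot be achieved in time $O^*(2^{n^{1-\varepsilon}})$ for any $\varepsilon>0$.*

*(c) If $m$ and $r$ are unrestricted, no polynomial-time algorithm has ratio $n^{-c}$ for any constant $c$, unless P = NP.*

**Proof.** In the construction of Theorem 4, give $z$ profit $r$ and all other products profit 1. The optimum is $rm$ if $F$ is satisfiable, and at most $r+m-1$ otherwise. An algorithm with ratio above $\rho(m,r)$ therefore decides satisfiability. This proves (a). Part (b) follows because (3) gives $n=O(\lambda)$ for fixed $m$.

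For (c), let $c$ be a positive integer and take $m=r=\lambda^{c+1}$. The reduction is still polynomial, and $n=O(\lambda\log\lambda)$. For large $\lambda$, we have $\rho(m,r)<2/m<n^{-c}$. ∎

Sending the buyers in through different entrances does not help the seller.

**Theorem 6** *Theorem 5(a) also holds for PA-$f^{SC}$ with any prescribed division of the $m$ buyers into left-biased and right-biased ones.*

**Proof.** Use the program of Theorem 4. Let $h=\lceil\log(m+1)\rceil$, and give the buyers distinct nonzero words in $\{0,1\}^h$. Take $2h$ copies of $Q$ and four further products $d,d',z,z'$. The products $z$ and $z'$ have profit $r$, and all others have profit 1.

A left-biased buyer is chained along $d,Q_1,\dots,Q_{2h},z$, and her word determines her roles on $Q_1,\dots,Q_h$. A right-biased buyer is chained along $d',Q_{2h},\dots,Q_1,z'$, and her word determines her roles on $Q_{h+1},\dots,Q_{2h}$. On her other $h$ copies, a buyer is a guard for the reversed frame order, with entry and exit interchanged. She ranks the two products missing from her chain at the bottom, where they cannot affect her purchase. Lemma 1 applies as before, and Lemmas 2 and 3 apply in her direction of reading.

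Suppose that $F$ is satisfiable. Take lists $L_g$ as in (2) with accepted placements, and write $\overline{L}_g$ for their reversals. From
$$z',\ d,\ L_1,\dots,L_h,\ \overline{L}_{h+1},\dots,\overline{L}_{2h},\ d',\ z$$
every left-biased buyer chooses $z$, and every right-biased buyer chooses $z'$.

Conversely, suppose that two buyers yield profit $r$. Each then buys the last product of her own chain. On some copy, one is a tester and the other a guard. For equal directions this holds because their words differ, and for opposite directions because their words are nonzero. In both cases, Lemma 3(a) shows that the tester meets the frame in frame order. By Lemma 3(b), $F$ is satisfiable. We again obtain the gap between $rm$ and $r+m-1$. ∎

**Many buyers**

By Theorem 2(c), the problem takes only single-exponential time when $m=O(n/\log n)$. Without a bound on $m$, enumeration is conditionally optimal. We group variables as in Lokshtanov et al. (2018), and encode the value of a group by a position among fixed products as in Kim and Gonçalves (2013). The argument for part (b) is the standard one linking W[1] to formulas with wide clauses (cf. Kundu et al., 2026).

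**Theorem 7** *Consider SE-PA-$f^{SC}$ with arbitrarily many buyers, arbitrary tournament preferences, and profits in $\{1,2\}$.*

*(a) Under CNF-SETH, it cannot be solved in time $O^*((n!)^{1-\varepsilon})$ for any $\varepsilon>0$.*

*(b) Unless FPT = W[1], it cannot be solved in time $O^*((n!)^{1/\phi(n)})$ for any computable, nondecreasing, unbounded function $\phi$ with positive integer values.*

**Proof.** Let $F$ have $M$ clauses and $N$ variables, with $N$ large, and put $\beta=\lfloor\log N-2\log\log N\rfloor$. Split the variables into $\lceil N/\beta\rceil$ groups of size $\beta$, padding the last group if necessary. Take one token for each group and $K=2^\beta$ slots, identified with the strings in $\{0,1\}^\beta$. Placing a token in a slot assigns that string to its group.

Each clause $C$ has its own program. The test set $A_j$ contains the tokens whose group satisfies $C$ when it is assigned string $j$. Outcome 1 leads to accept. Outcome 0 leads to the next slot, or to reject after the last slot. A placement is accepted exactly when its partial assignment satisfies $C$. All these programs have the same successors, so they share one set $Q$ and one frame order.

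Use the chain with $h=1$. Create one guard and, for each clause, one tester running the program of that clause. Give $z$ profit 2 and all other products profit 1, and set $R=2(M+1)$.

($\Rightarrow$) A satisfying assignment gives a placement accepted by all the programs. The corresponding list (2) earns $R$.

($\Leftarrow$) If a list earns $R$, all buyers choose $z$. By Lemma 3(a), the frame is in frame order. By Lemma 3(b), all the programs accept the same placement. Any extension of its partial assignment satisfies $F$.

The reduction takes polynomial time, and
$$n=\lceil N/\beta\rceil+6\cdot2^\beta+4=(1+o(1))\frac{N}{\log N}.$$
Hence $\log(n!)=(1+o(1))N$. An algorithm as in (a), where we may take $\varepsilon<1$, would decide $F$ in time $O^*(2^{(1-\varepsilon/2)N})$. This contradicts CNF-SETH.

For (b), consider the W[1]-complete problem of finding a clique of size $\kappa$ in a graph with $\nu$ vertices. Encode the chosen vertices by $N=\kappa\lceil\log\nu\rceil$ variables. For every two of the $\kappa$ positions, forbid each pair of codes that does not represent an edge by one clause. This takes $O(\kappa^2\nu^2)$ clauses. Apply the reduction above.

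If $\phi(n)\ge\kappa$, the assumed algorithm takes time $O^*(2^{O(N/\kappa)})$, which is polynomial with an exponent independent of $\kappa$. Otherwise $n$, and hence $N$, is bounded by a computable function of $\kappa$, and we try all assignments. This would give FPT = W[1]. ∎
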